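\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\LL}{\mathbb L}
\newcommand{\DD}{\mathbb D}
\newcommand{\ind}[1]{\mathbf 1\{#1\}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\ES}{\mathsf{ES}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{The Price of the Earliest Slot in Online Server Pricing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Boodaghians, Fusco, Leonardi, Mansour and Mehta computed optimal posted prices for a server that sells its earliest free time to i.i.d.\ non-preemptive jobs. We determine how much more an arbitrary truthful online mechanism can earn, under the monotonicity assumption of their work.
Suppose first that a job's value and maximum delay are independent given its length. Then the worst-case long-run ratio is exactly $1+1/e$, and it is approached by posting two fixed prices and reserving part of the calendar for short jobs. Over $T$ steps, with no restriction on lengths and delays, the worst-case ratio is $(1+o(1))\sqrt{T/2}$. We also find its order for every bound on lengths and delays.
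When value and delay are correlated, the worst-case long-run ratio is unbounded in general, and lies between $e$ and $2.89$ under a monotone hazard rate condition.
\end{abstract}

\section{Introduction}

Posted prices are a common way to sell computing time, since they are simple to run and give buyers no reason to lie. A seller who adopts them will want to know how much revenue this simplicity costs. On a server, the answer depends on which time slots are offered as well as on their prices.

Boodaghians et al.~\cite{BFLMM} study a single server at which one job arrives per step, with a private length, value and maximum delay drawn from a known distribution. They ask for an efficient, truthful mechanism that maximizes revenue. Their mechanism announces the earliest free slot and a price for each length, and a buyer is appended to the end of the schedule. We call this \emph{earliest-slot pricing}. Under an assumption which makes optimal prices increase with length, they compute the best mechanism of this form. They list the booking of later slots as future work.

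\subparagraph*{Question.} By what factor can a truthful online mechanism outperform optimal earliest-slot pricing?

\smallskip
A general mechanism has three advantages. (i)~It can serve jobs out of order, so that a patient job does not hold up an impatient one. (ii)~It can postpone its decision on a job until it has seen later arrivals. (iii)~It can offer a discount for a late start, to separate buyers of different values. We find the exact long-run worth of the first two advantages together. We then show that, in two natural families of distributions, all three are worth little more than the third alone.

\subsection{Summary of Our Results}

All results are for distributions satisfying the assumption of~\cite{BFLMM} (Assumption~1 below). The first two also assume that value and delay are independent given length. Let $T$ be the horizon, and let $K$ be the largest length plus the largest delay.

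\begin{enumerate}
\item No truthful online mechanism earns more than $(1+K/T)(1+1/e)$ times the revenue of earliest-slot pricing, and the constant $1+1/e\approx1.368$ is best possible. If every job will wait $\sigma\ge1$ times the largest length, the best constant is $1+1/N(\sigma)$. Here $N(\sigma)$ is the expected number of uniform $[0,1]$ variables needed for their sum to exceed $\sigma$ (Theorem~\ref{thm:long}).

\item When $K$ is much larger than $T$, no constant suffices. For $K\ge16T$, the worst-case ratio is
\[
\Theta\Big(\min\Big\{\sqrt T,\ \frac{\log(K/T)}{\log\log(K/T)}\Big\}\Big),
\]
and its supremum over $K$ is $(1+o(1))\sqrt{T/2}$ (Theorem~\ref{thm:short}).

\item Now let value and delay be correlated. If each length has at most $\kappa$ possible delays, the worst-case long-run ratio lies in $[\kappa,\kappa+\frac1{2\kappa}]$. If the demand for each length at each quoted delay has a monotone hazard rate, it lies in $[e,2.89]$ (Theorem~\ref{thm:corr}).
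\end{enumerate}

The upper bounds hold against Bayesian truthful mechanisms which may postpone their decisions. The lower bounds use only deterministic posted menus which fix a job's slots and payment on arrival.

\subsection{Related Work}

The closest work is~\cite{BFLMM}, whose model, dynamic program and monotonicity argument we use. Its optimality theorem concerns earliest-slot policies, so our examples do not contradict it.

For reusable resources without waiting, Levi and Radovanovi\'c~\cite{LR} obtain half of a fluid relaxation, and Faw et al.~\cite{FPCS} prove a $1/2$ prophet inequality. Kash, Key and Suksompong~\cite{KKS} compare a single price per time unit with length-dependent prices on a server. Applied to our first setting, the fluid argument gives a long-run ratio of $2$ by selling only when the server is idle. We know of no better previous bound. Aouad and Sarita\c{c}~\cite{AS} and Kessel et al.~\cite{KSSW} approximate the best online policy in stationary markets with perishable items, the latter within $0.656$ for a single good. They use the independence of an arrival from the current state to tighten a linear program. Lemma~\ref{lem:feasible} applies this idea to the remaining length of the running job.

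Im and Wang~\cite{IW} and Chawla, Miller and Teng~\cite{CMT} show that the prophet inequality for intervals of length at most $\LL$ has ratio $\Theta(\log\LL/\log\log\LL)$. They compare online with offline welfare for non-identical buyers, whereas our jobs are i.i.d.\ and both mechanisms are online. Our square-root bound rests on the work of Samuels and Steele~\cite{SS} on increasing subsequences.

Deliberate delay as a means of price discrimination is studied by Af\`eche~\cite{Afeche} and Fiat et al.~\cite{FGKK}. The lower bounds in our third result are simple instances of that idea; the contribution there is the nearly matching upper bounds.

\subsection{Structure of the Paper}

Section~\ref{sec:model} defines the two classes of mechanisms. Sections~\ref{sec:long} and~\ref{sec:short} treat long and short horizons, Section~\ref{sec:corr} allows correlation, and Section~\ref{sec:concl} concludes. All lemmas are proved in Appendix~\ref{app}.

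\section{Model}\label{sec:model}

\subparagraph*{Jobs.}
At each step $t=1,\dots,T$, a job $J_t$ arrives, drawn independently from a known distribution $Q$. A job $J=(L,V,D)$ has length $L\in\{1,\dots,\LL\}$, bounded value $V\ge0$ and maximum delay $D\in\{0,\dots,\DD\}$. We write $j=(\ell,v,d)$ for a fixed type, and $K=\LL+\DD$. Job $t$ is \emph{served} if it runs in $L_t$ consecutive slots, the first of which lies in $[t,t+D_t]$. Its utility is its value if served, minus its payment. The server runs one job at a time, without interruption. As in~\cite{BFLMM}, slots after $T$ may be sold. Values have finite support, except in the results on monotone hazard rates.

\subparagraph*{Earliest-Slot Pricing.}
The state $S_t$ is the number of booked slots from $t$ onward, and $S_1=0$. The seller offers start time $t+S_t$, at prices $\pi_t(S_t,\ell)$ which are non-decreasing in $\ell$. The job buys its own length if $D_t\ge S_t$ and $V_t\ge\pi_t(S_t,L_t)$. If $a_t$ is the indicator of a sale, then
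\begin{equation}\label{eq:state}
S_{t+1}=(S_t+a_tL_t-1)^+ .
\end{equation}
Let $\ES_T$ be the largest expected revenue of such a policy.

\subparagraph*{General Mechanisms.}
An \emph{online mechanism} decides which job to start in slot $t$, if any, from the reports of jobs $1,\dots,t$ and its own coins. It is \emph{truthful} if it is Bayesian incentive compatible and interim individually rational. Let $\OPT_T$ be the supremum of the expected revenue of such mechanisms. A \emph{calendar mechanism} posts a list of free intervals with prices before each arrival. The job takes the cheapest interval that serves it, if it can afford to. Such a mechanism is truthful in dominant strategies.

The \emph{long-run gap} of a family of distributions is the supremum of $\limsup_{T\to\infty}\OPT_T/\ES_T$ over its members. We exclude the trivial case $V\equiv0$ throughout.

\subparagraph*{Distributional Assumptions.}
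Let $G_{\ell,s}(p)=\P[V\ge p,\,D\ge s\mid L=\ell]$ be the demand for length $\ell$ in state $s$. The first assumption is that of~\cite{BFLMM}. The second is dropped in Section~\ref{sec:corr}.

\subparagraph*{Assumption 1.} \emph{For all $s$ and $0\le p<p'$, the ratio $G_{\ell,s}(p')/G_{\ell,s}(p)$ is non-decreasing over the lengths $\ell$ for which it is defined.}

\subparagraph*{Assumption 2.} \emph{$V$ and $D$ are independent given $L$.}

\section{Earliest-Slot Pricing over Long Horizons}\label{sec:long}

We first replace prices by weights, which turns the question into one about scheduling. We then constrain the rates at which any online mechanism can serve jobs, and show that first-come-first-served admission achieves a fixed fraction of these rates. An example shows that this fraction is optimal.

\subsection{From Prices to Admission Rules}

Let $0<\theta\le1$. A bounded weight function $w\ge0$ on types is \emph{$\theta$-attainable} if
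\begin{enumerate}
\item[(a)] the expected revenue of every truthful mechanism is at most the expected total weight of the jobs it serves, and
\item[(b)] for all $\ell$, $s$ and $c\ge0$,
\[
\max_p\,(p-c)\,G_{\ell,s}(p)\ \ge\ \theta\,\E\big[(w(J)-c)^+\ind{D\ge s}\mid L=\ell\big].
\]
\end{enumerate}
A \emph{$\theta$-admission rule} sees the type of each arriving job. The job is \emph{eligible} with probability $\theta$, independently of everything else. The rule may admit an eligible job if $D_t\ge S_t$, and the state follows~\eqref{eq:state}. The case $\theta<1$ is needed only in Section~\ref{sec:corr}.

\begin{lemma}\label{lem:weights}
Under Assumption~2, there is a $1$-attainable weight.
\end{lemma}

\begin{lemma}\label{lem:reduce}
Suppose Assumption~1 holds and $w$ is $\theta$-attainable. Then $\ES_T$ is at least the expected weight admitted by any $\theta$-admission rule.
\end{lemma}

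\subsection{A Constraint on Every Online Mechanism}

A mechanism can reorder waiting jobs, but it cannot serve a job whose delay expires before the running job ends. For a function $x$ from types to $[0,1]$, let
\[
A_x(d)=1-\E[x(J)(L-d-1)^+].
\]
Call $x$ \emph{feasible} if $\E[x(J)L]\le1$ and $x(j)\le A_x(d)$ for every type $j=(\ell,v,d)$.

\begin{lemma}\label{lem:feasible}
For every online mechanism, $x(j)=\frac1{T+K}\sum_{t=1}^T\P[\text{job $t$ is served}\mid J_t=j]$ is feasible.
\end{lemma}

\subsection{Admission by Quantile}

Fix a feasible $x$ and a target $0<\alpha<1$. We would like to admit eligible jobs of type $j$ a fraction $\alpha x(j)$ of the time. We use the times at which the state is lowest.

Let $F$ be a distribution function on the states $\{0,\dots,K\}$, with $F=0$ on the negative integers, and put
\[
y(j)=\min\{x(j),\,F(d)/\alpha\}.
\]
In state $s$, the \emph{quantile rule} draws $u$ uniformly from $(F(s-1),F(s)]$ and admits an eligible job of type $j$ if $u\le\alpha y(j)$. This is legal, since $u\le F(d)$ implies $s\le d$. If the state has law $F$, then $u$ is uniform, and type $j$ is admitted with probability $\theta\alpha y(j)$.

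To show that $y=x$, we need a lower bound on $F$. Let $U_1,U_2,\dots$ be independent and uniform on $[0,1]$, and define
\[
N_z(\sigma)=\sum_{r\ge0}z^r\,\P[U_1+\dots+U_r\le\sigma],\qquad N(\sigma)=N_1(\sigma).
\]
Then $N_z(1)=e^z$, and Wald's identity gives $2\sigma<N(\sigma)\le2\sigma+2$.

\begin{lemma}\label{lem:renewal}
There is an $F$ which is stationary under its own quantile rule. For this $F$, put $\rho=\E[y(J)L]$ and $B(i)=\E[y(J)\min\{L,i\}]$. If $d\ge0$ and $F(d)<\alpha$, then for every integer $n\ge1$,
\[
F(d)\ \ge\ (1-\theta\alpha\rho)\;N_{\theta B(n)}\Big(\frac{d+1}{n}\Big).
\]
\end{lemma}

The choice $n=d+1$ gives the first part of the next lemma, and $n=\LL$ gives the second.

\begin{lemma}\label{lem:upper}
Suppose Assumption~1 holds and there is a $\theta$-attainable weight. Then
\[
\OPT_T\le\Big(1+\frac KT\Big)\Big(1+\frac{e^{-\theta}}{\theta}\Big)\ES_T .
\]
If $\theta=1$ and $D\ge\sigma\LL$ always, then also $\OPT_T\le(1+K/T)(1+1/N(\sigma))\,\ES_T$.
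\end{lemma}

\subsection{A Matching Example}\label{sec:example}

The example has patient long jobs, which arrive just fast enough to fill the server, and less patient short jobs, which use almost no capacity. To keep the server busy, earliest-slot pricing must carry a backlog, and this drives the short jobs away. A calendar avoids the conflict by leaving a few free slots after each long job.

Fix $\sigma\ge1$, take a large integer $g$, and put $n=g^2$ and $d=\lceil\sigma n\rceil$. Let $\xi_1,\xi_2,\dots$ be independent and uniform on $\{0,\dots,n-1\}$, and set
\[
M(k)=\sum_{r\ge0}\P[\xi_1+\dots+\xi_r\le k],\qquad \beta=1/M(d)\le1 .
\]
The distribution has three types.
\begin{center}
\begin{tabular}{lcccc}
 & length & value & delay & probability\\\hline
long & $n$ & $n$ & $2n(n+g)$ & $1/n$\\
short & $1$ & $\beta g$ & $d$ & $1/g$\\
null & $1$ & $0$ & $d$ & the rest
\end{tabular}
\end{center}
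Assumption~1 holds because long jobs always have the largest value. Assumption~2 holds because length determines delay. For large $g$, all delays are at least $\sigma\LL$.

\begin{lemma}\label{lem:example}
In this example, $\ES_T\le T+K$. A calendar mechanism with two fixed prices earns $1+1/N(\sigma)-o(1)$ per step in the long run, where $o(1)\to0$ as $g\to\infty$.
\end{lemma}

\begin{theorem}[Long Horizon]\label{thm:long}
Under Assumptions~1 and~2,
\[
\OPT_T\le(1+K/T)(1+1/e)\,\ES_T\qquad\text{for every }T,
\]
and the long-run gap of these distributions is exactly $1+1/e$. For each $\sigma\ge0$, the long-run gap of those which also satisfy $D\ge\sigma\LL$ is exactly $1+1/N(\max\{\sigma,1\})$.
\end{theorem}

\begin{proof}
Lemmas~\ref{lem:weights} and~\ref{lem:upper} give the upper bounds, since $N(1)=e$. Lemma~\ref{lem:example}, with parameter $\max\{\sigma,1\}$, gives the lower bounds.
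\end{proof}

\section{Earliest-Slot Pricing over Short Horizons}\label{sec:short}

In this section we ask what happens when the factor $1+K/T$ is large, as it is when a short selling season fills a long calendar. Let $\Gamma(T,K)$ be the supremum of $\OPT_T/\ES_T$ over distributions which satisfy Assumptions~1 and~2 and have $\LL+\DD\le K$. Let $m$ be the least integer $m\ge2$ with $m^m\ge K/T$. Thus $m=\Theta(\log(K/T)/\log\log(K/T))$ for $K\ge16T$, and $m\le3$ otherwise.

\subsection{Jobs on Many Time Scales}

Let $T\ge2$, let $C$ and $b$ be positive integers, and let $0<q\le1/C$. Put $\ell_i=T(b+1)^{i-1}$. For $i=1,\dots,C$, a job belongs to class $i$ with probability $q$, and then has type $(\ell_i,\,1,\,\ell_{i+1}-T-1)$. Otherwise it has type $(1,0,0)$. Value and delay are non-decreasing functions of length, so both assumptions hold. Moreover, $\LL+\DD\le2T(b+1)^C$.

A calendar can give each class its own region. Under earliest-slot pricing, a sale to one class excludes all lower classes for the rest of the horizon.

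\begin{lemma}\label{lem:scales}
Let $X$ be binomial with parameters $T$ and $q$. In this example a calendar mechanism earns $C\cdot\E[\min\{X,b\}]$, while for every integer $k\ge1$,
\[
\ES_T\le C/k+Tq(k+1)/2 .
\]
\end{lemma}

\subsection{Matching Upper Bounds}

The seller can limit the loss by serving the scales in increasing order, each in its own window of time. With few scales, this alone is optimal up to a constant. With many, the seller also selects an increasing subsequence of delays inside each window.

\begin{lemma}\label{lem:windows}
We have $\Gamma(T,K)\le T$, and $\Gamma(T,K)\le12+16m$ if $m\le T$. Also, $\Gamma(T,K)\le(1+o(1))\sqrt{T/2}$ as $T\to\infty$, uniformly in $K$.
\end{lemma}

We will use the following bound, valid for any binomial $X$ with mean $\mu$:
\begin{equation}\label{eq:binom}
\E[\min\{X,\mu\}]=\mu-\tfrac12\E|X-\mu|\ge\mu-\tfrac12\sqrt\mu .
\end{equation}

\begin{theorem}[Every Horizon]\label{thm:short}
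The worst-case ratio under Assumptions~1 and~2 satisfies $\Gamma(T,K)=\Theta(\min\{\sqrt T,m\})$, with absolute constants. Moreover, $\sup_K\Gamma(T,K)=(1+o(1))\sqrt{T/2}$ as $T\to\infty$.
\end{theorem}

\begin{proof}
The upper bounds follow from Lemma~\ref{lem:windows}. For the first lower bound, put $g=\min\{\lfloor\sqrt T\rfloor,m-2\}$. If $g<2$, then $\min\{\sqrt T,m\}\le3$ and $\Gamma\ge1$ suffices. Otherwise take $C=b=g$ and $q=g/T$. This example is allowed, since
\[
2T(g+1)^g\le T(m-1)^{m-1}<K .
\]
Lemma~\ref{lem:scales} with $k=1$, together with~\eqref{eq:binom}, gives $\ES_T\le2g$ and $\OPT_T\ge g^2/2$. Hence $\Gamma(T,K)\ge g/4$.

For the second, take $b=T$, $q=1/C$ and $k=\lceil C\sqrt{2/T}\rceil$. Then $\OPT_T\ge T$ and $\ES_T\le\sqrt{2T}+T/C$. Let $C\to\infty$.
\end{proof}

\section{Robustness to Correlation between Value and Delay}\label{sec:corr}

Without Assumption~2, a job's delay carries information about its value, which a calendar can use. We consider two ways of limiting this information. A distribution has \emph{$\kappa$ delay classes} if $D$ takes at most $\kappa$ values given each length. It is \emph{MHR} (has monotone hazard rates) if every $G_{\ell,s}$ is log-concave on $[0,\infty)$.

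\begin{lemma}\label{lem:corrweights}
A distribution with $\kappa$ delay classes has a $(1/\kappa)$-attainable weight. An MHR distribution has a $(1/e)$-attainable weight.
\end{lemma}

\begin{lemma}\label{lem:screen}
Among distributions satisfying Assumption~1, those with $\kappa$ delay classes have long-run gap at least $\kappa$, and the MHR ones have long-run gap at least $e$.
\end{lemma}

In the examples behind Lemma~\ref{lem:screen}, the server is almost always idle, so the whole gain comes from price discrimination. One might expect congestion to multiply it by $1+1/e$. The loss is much smaller, because a seller who reaches only a fraction $\theta$ of the jobs also builds up less backlog.

\begin{theorem}[Correlated Delays]\label{thm:corr}
Among distributions satisfying Assumption~1:
\begin{enumerate}
\item those with $\kappa$ delay classes have long-run gap between $\kappa$ and $1+\kappa e^{-1/\kappa}\le\kappa+\frac1{2\kappa}$;
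\item the MHR ones have long-run gap between $e$ and $1+e^{1-1/e}<2.89$.
\end{enumerate}
\end{theorem}

\begin{proof}
Combine Lemmas~\ref{lem:upper}, \ref{lem:corrweights} and~\ref{lem:screen}, and use $e^{-z}\le1-z+z^2/2$ for $z\ge0$.
\end{proof}

\section{Conclusions and Future Work}\label{sec:concl}

Under Assumptions~1 and~2, the mechanism of~\cite{BFLMM} earns at least an $e/(e+1)\approx0.731$ share of the best truthful online revenue in the long run. No larger share can be guaranteed. In the worst case, a posted calendar already recovers the whole difference, so postponing decisions does not widen the gap. Over horizons much shorter than the jobs, the share can tend to zero.

\subparagraph*{Future Work.}
We have not found the exact constants in Theorem~\ref{thm:corr}. Our tight example ties delay to length, and the gap may be smaller when all three parameters are independent. It would also be useful to know how the gap changes with the number of servers.

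\appendix
\section{Detailed Proofs}\label{app}

\subsection{From Prices to Admission Rules}

We use the following form of Myerson's theorem~\cite{Myerson,Elkind}. Let $V\ge0$ have finite support, and let $\varphi$ be the positive part of its ironed virtual value. An incentive compatible, individually rational rule which serves value $v$ with probability $a(v)$ has expected payment at most $\E[\varphi(V)a(V)]$. Moreover, for every cost $c\ge0$,
\begin{equation}\label{eq:myerson}
\max_p\,(p-c)\,\P[V\ge p]=\E[(\varphi(V)-c)^+].
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:weights}]
Let $w(\ell,\cdot,d)$ be the function $\varphi$ for the law of $V$ given $L=\ell$ and $D=d$. For fixed $t,\ell,d$, the interim allocation and payment of a truthful mechanism form an incentive compatible, individually rational rule in $v$. This gives~(a), even without Assumption~2. Under Assumption~2, $w$ does not depend on $d$, and
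\[
G_{\ell,s}(p)=\P[D\ge s\mid L=\ell]\;\P[V\ge p\mid L=\ell].
\]
So~\eqref{eq:myerson} gives~(b) with $\theta=1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reduce}]
\emph{Monotone menus.} Fix $s$ and non-decreasing costs $c_\ell\ge0$. We claim that some non-decreasing menu maximizes $(p-c_\ell)G_{\ell,s}(p)$ for all $\ell$ at once. This is the argument of~\cite[Lemma~4]{BFLMM}, with ties made explicit. Call $\ell$ \emph{profitable} if the maximum is positive, and then let $p_\ell$ be the largest maximizer. It exists because $G_{\ell,s}$ is upper semicontinuous and $V$ is bounded. Suppose that $\ell<\ell'$ are profitable and $p:=p_{\ell'}<p':=p_\ell$. Then $p>c_{\ell'}\ge c_\ell$, and Assumption~1 gives
\[
\frac{p'-c_{\ell'}}{p-c_{\ell'}}\cdot\frac{G_{\ell',s}(p')}{G_{\ell',s}(p)}\ \ge\ \frac{p'-c_{\ell}}{p-c_{\ell}}\cdot\frac{G_{\ell,s}(p')}{G_{\ell,s}(p)}\ \ge\ 1,
\]
contradicting the choice of $p_{\ell'}$. For an unprofitable $\ell$, every price $p\ge c_\ell$ is optimal. We may therefore charge each $\ell$ the maximum of $c_\ell$ and the prices $p_i$ of the profitable lengths $i\le\ell$.

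\emph{Induction.} Let $W_t(s)$ be the largest expected weight that a $\theta$-admission rule collects from step $t$ and state $s$. It is non-increasing in $s$, since admissions which are legal from one state are legal from any lower state. So the costs
\[
c_\ell=W_{t+1}((s-1)^+)-W_{t+1}(s+\ell-1)
\]
are non-negative and non-decreasing. Let $\pi_t(s,\cdot)$ be the menu above for these costs, and let $U_t(s)$ be the expected future revenue of this policy. We have $U_{T+1}=W_{T+1}=0$. If $U_{t+1}\ge W_{t+1}$, then by~(b) and the Bellman equation for $W$,
\begin{align*}
U_t(s)&\ge W_{t+1}((s-1)^+)+\sum_\ell\P[L=\ell]\,(\pi_t(s,\ell)-c_\ell)\,G_{\ell,s}(\pi_t(s,\ell))\\
&\ge W_{t+1}((s-1)^+)+\theta\,\E[(w(J)-c_L)^+\ind{D\ge s}]=W_t(s).
\end{align*}
Hence $\ES_T\ge U_1(0)\ge W_1(0)$.
\end{proof}

\subsection{Long Horizons}

\begin{proof}[Proof of Lemma~\ref{lem:feasible}]
All served jobs lie within the first $H=T+K$ slots, so $H\,\E[x(J)L]\le H$. Let $R_t$ be the number of slots from $t$ onward occupied by a job which started before slot $t$. It is determined by $J_1,\dots,J_{t-1}$ and the coins, so it is independent of $J_t$. Job $t$ can be served only if $R_t\le D_t$. Hence
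\[
Hx(j)\le\sum_{t=1}^T\P[R_t\le d]\le H-\sum_{t=1}^H\P[R_t>d].
\]
A served job of length $\ell$ causes $R_t>d$ at exactly $(\ell-d-1)^+$ steps. So the last sum equals $H\,\E[x(J)(L-d-1)^+]$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:renewal}]
\emph{Existence.} Draw the state from $F$ and run the quantile rule for one step. Given type $j$, the probability of being in state $s$ and admitting the job is $\theta$ times the length of
\[
(F(s-1),F(s)]\cap(0,\min\{\alpha x(j),F(d)\}].
\]
So the law of the next state, which again lies in $\{0,\dots,K\}$, is continuous in $F$. Brouwer's theorem gives a fixed point.

\emph{Balance.} We use a level-crossing identity (cf.~\cite{BP}). Let $S$ have law $F$, let $a$ indicate an admission, and put $Y=S+aL$ and $S'=(Y-1)^+$. For $k\ge0$,
\[
\min\{Y,k+1\}-\min\{S',k+1\}=\ind{S'\le k}-\ind{Y=0}.
\]
Take expectations and use that $S'$ and $S$ have the same law. This gives
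\begin{equation}\label{eq:balance}
F(k)=\P[Y=0]+\E\big[a\min\{L,(k+1-S)^+\}\big].
\end{equation}
Letting $k\to\infty$ shows that $\P[Y=0]=1-\E[aL]=1-\theta\alpha\rho$.

\emph{A renewal inequality.} Write $S=s(u)$, where $s(\cdot)$ is the quantile function of $F$. The function $f(u)=\min\{\ell,(k+1-s(u))^+\}$ is non-increasing, so $\int_0^{\alpha y(j)}f\ge y(j)\int_0^\alpha f$. Averaging over types, the expectation in~\eqref{eq:balance} is at least
\[
\theta\int_0^\alpha B\big((k+1-s(u))^+\big)\,du .
\]
The function $B$ is concave and non-decreasing, with $B(0)=0$. Hence $B(i)\ge B(n)\min\{i,n\}/n$. Also,
\[
\min\{(k+1-s)^+,n\}=\sum_{i=0}^{n-1}\ind{s\le k-i}.
\]
For $k\le d$, the set $\{u:s(u)\le k-i\}=(0,F(k-i)]$ lies in $(0,\alpha]$. Therefore
\[
F(k)\ge1-\theta\alpha\rho+\theta B(n)\cdot\frac1n\sum_{i=0}^{n-1}F(k-i)\qquad(0\le k\le d).
\]
Put $\xi_r=\lfloor nU_r\rfloor$. Substituting this inequality into itself repeatedly, and dropping the non-negative remainder, gives
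\[
F(d)\ge(1-\theta\alpha\rho)\sum_{r\ge0}(\theta B(n))^r\,\P[\xi_1+\dots+\xi_r\le d].
\]
Finally, $U_1+\dots+U_r<(d+1)/n$ implies $\xi_1+\dots+\xi_r\le d$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:upper}]
Fix a truthful mechanism and take $x$ from Lemma~\ref{lem:feasible}. By~(a), its revenue is at most $(T+K)\,\E[wx]$. Take $F$ from Lemma~\ref{lem:renewal}, and run the quantile rule on a simulated state whose initial law is $F$. The true state starts at $0$ and receives the same admissions, so it never exceeds the simulated one. All admissions are therefore legal, and Lemma~\ref{lem:reduce} gives $\ES_T\ge T\theta\alpha\,\E[wy]$. It suffices to prove $y=x$, with $1/\alpha=\theta+e^{-\theta}$ for the first claim and $1/\alpha=1+1/N(\sigma)$ for the second.

Suppose that $y(j)<x(j)$ for some type $j=(\ell,v,d)$, and put $b=B(d+1)$. Since $y\le x$, we have $0\le b\le\rho\le1$ and
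\begin{equation}\label{eq:contra}
F(d)<\alpha x(j)\le\alpha A_x(d)\le\alpha A_y(d)=\alpha(1-\rho+b)\le\alpha .
\end{equation}

\emph{First claim.} Lemma~\ref{lem:renewal} with $n=d+1$ gives $F(d)\ge(1-\theta\alpha\rho)e^{\theta b}$. With~\eqref{eq:contra},
\[
1/\alpha<\theta\rho+(1-\rho+b)e^{-\theta b}\le\theta\rho+e^{-\theta\rho}\le\theta+e^{-\theta},
\]
a contradiction. The second inequality holds because $(1-\rho+b)e^{-\theta b}$ is non-decreasing in $b\in[0,\rho]$. The third holds because $z+e^{-z}$ is increasing for $z\ge0$.

\emph{Second claim.} Take $n=\LL$, so that $B(n)=\rho$ and $(d+1)/n\ge\sigma$. Then $(1-\alpha\rho)N_\rho(\sigma)<\alpha$, that is, $1/\alpha<\rho+1/N_\rho(\sigma)$. Let $p_r=\P[U_1+\dots+U_r\le\sigma]$. For $0\le i\le r$ we have $p_ip_{r-i}\ge p_r\ge p_{r+1}$, so
\[
\frac{\partial}{\partial z}N_z(\sigma)=\sum_{r\ge0}(r+1)p_{r+1}z^r\le N_z(\sigma)^2\qquad(0\le z\le1).
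\]
Thus $z+1/N_z(\sigma)$ is non-decreasing, and $1/\alpha<1+1/N(\sigma)$, again a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:example}]
\emph{Earliest-slot pricing.} Let $Z_t$ follow~\eqref{eq:state}, counting only sales to long jobs. Then $Z_t\le S_t\le K$. For $s\ge0$, put $f(s)=\beta M(d-s)$. We have $f(0)=1$ and $0\le f\le1$, and conditioning on $\xi_1$ gives
\begin{equation}\label{eq:f}
f(s)=\beta\,\ind{s\le d}+\frac1n\sum_{i=0}^{n-1}f(s+i).
\end{equation}
Define the potential $\Phi(s)=\sum_{i=0}^s(1-f(i))$, so that $0\le\Phi(s)\le s$.

Condition on the history before step $t$, with $Z_t=s$. Short jobs pay at most $\beta\,\ind{s\le d}$ in expectation. Without a long sale, $\Phi$ falls by $1-f(s)$, also when $s=0$. A long sale has probability at most $1/n$ and earns at most $n$. Relative to no long sale, it raises $\Phi$ by $n-\sum_{i=0}^{n-1}f(s+i)$. So the expected revenue minus the expected increase of $\Phi$ is at most
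\[
\beta\,\ind{s\le d}+1-f(s)+\frac1n\sum_{i=0}^{n-1}f(s+i),
\]
which equals $1$ by~\eqref{eq:f}. Summing over $t$ gives $\ES_T\le T+K$.

\emph{The calendar.} Divide time into \emph{frames}, each a block of $n$ slots followed by $g$ single slots. Group the frames into \emph{rounds} of $n$ frames. At each step, offer the first unsold block of the next round, if any, at price $n$. At each step inside a block, also offer the first unsold single slot of the current frame, if any, at price $\beta g$.

A long job waits less than two rounds, which it accepts. A short job arriving $i$ steps after the start of a block finds at most $i$ single slots sold, so it waits at most $n\le d$. No job can both use and afford the offer meant for another type. By~\eqref{eq:binom}, a frame sells at least $g-\sqrt g/2$ single slots in expectation. The first $n^2$ arrivals of a round buy at least $n-\sqrt n/2$ blocks in expectation. The long-run revenue per step is thus at least
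\[
\frac{\beta g\,(g-\sqrt g/2)+n-\sqrt n/2}{n+g}=1+\beta-o(1).
\]

\emph{The limit.} Writing $\xi_i=\lfloor nU_i\rfloor$ shows that the $r$-th term of $M(d)$ tends to $\P[U_1+\dots+U_r\le\sigma]$. For $n\ge6$ we have $\P[\xi_i\ge n/3]\ge1/2$. So this term is at most the probability that $r$ fair coins show at most $3\sigma+3$ heads, which is summable in $r$. By dominated convergence, $\beta\to1/N(\sigma)$.
\end{proof}

\subsection{Short Horizons}

\begin{proof}[Proof of Lemma~\ref{lem:scales}]
Offer each unsold interval $[r\ell_i,(r+1)\ell_i)$, for $1\le r\le b$ and $1\le i\le C$, at price $1$. These intervals are disjoint, and none starts before $T$. For an interval of its own class, a job of class $i$ waits at most $b\ell_i-1\le\ell_{i+1}-T-1$. Intervals of lower classes are too short for it, and those of higher classes start too late. So exactly the first $b$ jobs of each class buy.

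Under earliest-slot pricing, a sale to class $i$ keeps the state above $\ell_i-T$ until the horizon ends. This exceeds the delay of every lower class, so the classes of the buyers are non-decreasing. Let $I$ be the class of the latest such buyer, with $I=1$ initially. A sale to class $I+h$ earns at most
\[
1\le h/k+(1-h/k)^+ .
\]
Over all sales, the first terms sum to less than $C/k$. In each step, the second term has expectation at most $q\sum_{h=0}^{k-1}(1-h/k)=q(k+1)/2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:windows}]
Take $w$ from Lemma~\ref{lem:weights}. By Lemma~\ref{lem:reduce}, it suffices to give $1$-admission rules. Admitting the first job shows that $\ES_T\ge\E[w]\ge\OPT_T/T$.

Fix a truthful mechanism, and now put $x(j)=\frac1T\sum_t\P[\text{job $t$ is served}\mid J_t=j]$. All served jobs with $D\le\Delta$ start by slot $T+\Delta$, and all but the last of them end by then. Hence, for all $\Delta,d\ge0$,
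\begin{equation}\label{eq:pack}
T\,\E\big[x(J)\min\{L,d\}\ind{D\le\Delta}\big]\le T+\Delta+d .
\end{equation}
\emph{Mark} each job independently with probability $x(J)$. Call it \emph{near} if $D<T$, and \emph{far} otherwise. The revenue of the mechanism is at most $T(w_{\rm near}+w_{\rm far})$, where
\[
w_{\rm near}=\E[wx\ind{D<T}],\qquad w_{\rm far}=\E[wx\ind{D\ge T}].
\]

\emph{Near jobs.} Choose each marked near job with probability $1/6$, and admit it if the state is $0$. If $S_t>0$, then a job chosen at some step $t-i$ has length greater than $i$. By a union bound and~\eqref{eq:pack} with $\Delta=d=T$, this has probability at most $3/6$. The event is independent of job $t$, so $\ES_T\ge Tw_{\rm near}/12$.

For far jobs, we use the following observation. A job of delay $d$ finds the state above $d$ only if the quantities $\min\{L,d\}$ of the jobs admitted earlier sum to at least $d$.

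\emph{Far jobs, few scales.} Let $m\le T$, and take $m$ consecutive windows of $h=\lfloor T/m\rfloor\ge T/(2m)$ steps. In window $i$, choose with probability $1/4$ each marked job with $Tm^{i-1}\le D<Tm^i$, and admit it if possible. Every far type has a window, since $D<K\le Tm^m$. Consider a chosen job of delay $d$. All jobs chosen earlier have delay at most $md$. By Markov's inequality and~\eqref{eq:pack}, it is turned away with probability at most
\[
\frac h{4T}\cdot\frac{T+md+d}{d}\le\frac{m+2}{4m}\le\frac12 .
\]
Thus $\ES_T\ge hw_{\rm far}/8\ge Tw_{\rm far}/(16m)$, and $\Gamma\le12+16m$.

\emph{Far jobs, many scales.} Samuels and Steele~\cite{SS} give an online rule which picks, from $\nu$ independent uniform variables, an increasing subsequence of expected length $(1-o(1))\sqrt{2\nu}$. Give each job a \emph{rank}, drawn uniformly from the quantile interval of its delay. Ranks are independent and uniform on $[0,1)$, and delay is a non-decreasing function of rank.

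Put $g=\lceil T^{3/8}\rceil$, $h=\lfloor T/(g+1)\rfloor$, $\mu=h/g$ and $\nu=\lfloor\mu-\mu^{3/4}\rfloor$. Draw $\tau$ uniformly from $[0,1/g)$. The points $\tau+i/g$, for $0\le i<g$, cut $[0,1)$ into intervals $I_0,\dots,I_g$. On the circle $\mathbb R/\mathbb Z$ these form $g$ arcs of length $1/g$, one of which is $I_g\cup I_0$. Take consecutive windows $0,\dots,g$ of $h$ steps each. In window $i$, run the Samuels--Steele rule on the first $\nu$ ranks which fall in the arc containing $I_i$, using their positions along that arc. A job is \emph{selected} if the rule picks it and its rank lies in $I_i$. The selected ranks increase over time. Admit each selected, marked, far job if possible.

By Chebyshev's inequality, a window has at least $\nu$ ranks in its arc with probability $1-o(1)$. Their number is independent of their positions, so the rule picks at least $(1-o(1))\sqrt{2\mu}$ of them in expectation. Given $\tau$, the expected counting measure of the selected ranks is a translate of one fixed measure on each of the $g$ arcs; windows $0$ and $g$ supply complementary parts of one arc. After averaging over $\tau$, it therefore has a constant density
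\[
\lambda\ge(1-o(1))\,g\sqrt{2\mu}=(1-o(1))\sqrt{2T}.
\]
Selection does not look at types or marks except through the ranks. So the selected, marked, far jobs have expected total weight $\lambda w_{\rm far}$.

It remains to subtract the jobs turned away. Fix $\tau$. A \emph{candidate} is a marked far job which arrives in some window $i$ with rank in $I_i$. Each rank qualifies in exactly $h$ steps, so any function $\psi$ of the type has expected sum $h\,\E[\psi x\ind{D\ge T}]$ over the candidates. Since selected delays are non-decreasing, a selected candidate of delay $d$ is turned away only if the earlier candidates with $D\le d$ have $\sum\min\{L,d\}\ge d$. For fixed $d$, this last event depends only on earlier jobs. By~\eqref{eq:pack}, its probability is at most $\frac hT\cdot\frac{T+2d}d\le 3h/T$. Summing over all candidates, selected or not, the expected weight lost is at most $3h^2w_{\rm far}/T\le3T^{1/4}w_{\rm far}$.

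Hence $\ES_T\ge(1-o(1))\sqrt{2T}\,w_{\rm far}$, and $\Gamma\le12+(1+o(1))\sqrt{T/2}$. All error terms depend only on $T$.
\end{proof}

\subsection{Correlated Values and Delays}

\begin{proof}[Proof of Lemma~\ref{lem:corrweights}]
For $\kappa$ delay classes, use the weight from the proof of Lemma~\ref{lem:weights}, which satisfies~(a). By~\eqref{eq:myerson},
\[
\E[(w-c)^+\ind{D\ge s}\mid L=\ell]=\sum_{d\ge s}\max_{p\ge c}\,(p-c)\,\P[V\ge p,\,D=d\mid L=\ell].
\]
At most $\kappa$ terms are non-zero, and each is at most $\max_p(p-c)G_{\ell,s}(p)$.

For an MHR distribution, take $w=V$. Then~(a) is individual rationality. For~(b), we may assume $G_{\ell,s}(c)>0$. Let $X$ have the law of $V-c$ given $V\ge c$, $D\ge s$ and $L=\ell$. The function $H(z)=\P[X\ge z]$ is log-concave on $[0,\infty)$, and $H(X)$ stochastically dominates a uniform variable. Jensen's inequality gives $\ln H(\E X)\ge\E\ln H(X)\ge-1$, which is the classical bound of~\cite{BM}. The price $p=c+\E X$ therefore yields at least $G_{\ell,s}(c)\,\E X/e$, as required.
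\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:screen}]
Take a bounded random variable $X\ge0$ and thresholds $v_0>\dots>v_{k-1}\ge0$, with $v_0>0$ and $X\ge v_{k-1}$ always. Let $d(X)$ be the least $d$ with $X\ge v_d$. A job has type $(2,X,d(X))$ with probability $\eta$, and type $(1,0,0)$ otherwise. Assumption~1 holds, because the ratio for length $1$ is zero whenever it is defined. Clearly
\[
\ES_T\le T\eta\max_p\,p\,\P[X\ge p].
\]
At step $t$, if there was no sale in the previous $k$ steps, offer the slots $\{t+d,t+d+1\}$ at price $v_d$ for each $0\le d<k$. These slots are free. Otherwise offer nothing. The menu is posted with probability at least $1-k\eta$, and a job of length $2$ then pays $v_{d(X)}$. Letting $\eta\to0$, the gap is at least
\[
\E[v_{d(X)}]\big/\max_p\,p\,\P[X\ge p].
\]

For $\kappa$ delay classes, let $k=\kappa$, and let $X$ take the values $1,h,\dots,h^{k-1}$ with $\P[X\ge h^i]=h^{-i}$. Use these values as the thresholds. The denominator is $1$, and the numerator $1+(k-1)(1-1/h)$ tends to $\kappa$ as $h\to\infty$.

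For the MHR case, let $X$ be a standard exponential conditioned on $X<h$, and put $v_d=h(k-1-d)/k$. Each $G_{2,s}(p)$ is a multiple of $(e^{-p}-e^{-v})^+$ for some $v$, and each $G_{1,s}$ vanishes for $p>0$. So all are log-concave. The denominator is at most $1/e$, and the numerator tends to $1$ as first $k$ and then $h$ tends to infinity.
\end{proof}

\end{document}
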